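\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\def\Real{\mathbb{R}}
\def\PD{\mathrm{PD}}
\def\<{\langle}
\def\>{\rangle}
\def\eps{\varepsilon}
\def\tO{\widetilde{O}}
\def\cS{\mathcal{S}}
\def\cM{\mathcal{M}}
\def\cond{\mathrm{cond}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Sparse quasi-Newton updates by Bregman projection:\\
Failure and Recovery of Global Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study quasi-Newton methods which project the approximate Hessian onto the
positive definite matrices satisfying both the secant condition and a sparsity
pattern. The Kullback-Leibler divergence yields Fletcher's sparse BFGS update,
and the $V$-Bregman divergences of Kanamori and Ohara yield its extensions.
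We prove that Powell's global convergence theorem for the BFGS method is false
for all of these updates. For every $V$, there is a $C^\infty$ function of nine
variables, whose Hessian is tridiagonal with eigenvalues in $[1/3,3]$, on which
the iterates converge to a non-stationary point. The line search is exact, and
the same steps satisfy the strong Wolfe conditions and are selected by Armijo
backtracking. The failure occurs for every sparsity pattern whose graph has two
vertices at distance eight. With a larger condition number, Fletcher's method
fails even when it starts from the identity matrix. Finally, we give a growth
condition on the potential under which the Bregman projection converges
globally and superlinearly for every sparsity pattern.
\end{abstract}

\section{Introduction}
\label{sec:intro}
This article asks whether the variational principle behind the BFGS formula
still gives a globally convergent method when sparsity is imposed. We consider
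the problem
\begin{align*}
 \text{minimize}\ f(x),\quad x\in\Real^n,
\end{align*}
for a smooth and uniformly convex function $f$. With $g_k=\nabla f(x_k)$ and a
positive definite matrix $B_k$, a quasi-Newton method computes
\begin{align*}
 s_k=-\alpha_kB_k^{-1}g_k,\qquad x_{k+1}=x_k+s_k,\qquad y_k=g_{k+1}-g_k.
\end{align*}
The line search for $\alpha_k>0$ is called exact if $g_{k+1}^\top s_k=0$.
In practice one asks for the Wolfe conditions
\begin{align}
 \label{eqn:wolfe}
 f(x_{k+1})\leq f(x_k)+c_1g_k^\top s_k,\qquad
 g_{k+1}^\top s_k\geq c_2g_k^\top s_k,
\end{align}
where $0<c_1<1/2$ and $c_1<c_2<1$. The first inequality is the Armijo
condition. The strong Wolfe conditions require in addition
$|g_{k+1}^\top s_k|\leq c_2|g_k^\top s_k|$.

The BFGS formula has two basic properties. First, $B_{k+1}$ is the matrix
closest to $B_k$ in the Kullback-Leibler (KL) divergence among those satisfying
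the secant condition $Bs_k=y_k$ \cite{fletcher91,KO1}. Second, on a uniformly
convex function the method converges from every $x_0$ and every positive
definite $B_0$. This holds for the exact line search \cite{powell71,dixon72}
and, by Powell's theorem \cite{powell76}, under \eqref{eqn:wolfe}.

In large problems the Hessian usually has a known sparsity pattern. Fletcher
\cite{fletcher95} added the pattern to the constraints of the variational
problem. The resulting sparse BFGS update keeps sparsity, positive definiteness
and the secant condition, and it is the BFGS formula when the pattern is full.
Kanamori and Ohara \cite{KO1} replaced the KL-divergence with Bregman
divergences, in particular with those generated by a function $V(\det B)$. They
identified the sparse update with the limit of alternating projections, and
favored this scheme on the ground of the least-change principle. They also
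asked how the geometry behind an update is related to its numerical properties.
For the full pattern, they proved global convergence when $-zV'(z)$ is bounded
above and away from zero \cite[Theorem 3]{KO2}.

Much less is known in the sparse case. The partitioned BFGS method converges
globally \cite{toint86,griewank91}, but it uses the gradients of the individual
terms in a convex decomposition of $f$. Yamashita's update \cite{yamashita08}
gives up the secant condition. It is locally superlinearly convergent, and Dai
and Yamashita \cite{DY11} proved its global convergence in two dimensions. For
updates which keep the secant condition, Sorensen \cite{sorensen82} showed that
a single update can be ill-posed when the step has vanishing components. This
does not decide what happens along an infinite run on a uniformly convex
function, where the constraints always admit a well-conditioned matrix. To our
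knowledge, the global convergence of Fletcher's method has been neither proved
nor disproved.

We disprove it. The counterexample is infinitely differentiable and
well-conditioned, and its line search is exact. It exists for every $V$-Bregman
divergence and for all long band patterns and large meshes. We then show that
a different geometry removes the defect. If the Bregman balls of the potential
contain only moderately ill-conditioned matrices, in a precise sense, then the
same projection converges globally and superlinearly for every pattern.

As in the nonconvex counterexamples for BFGS \cite{dai02,mascarenhas04}, we
first construct the iterates and then interpolate a function. The closest
result of this kind is due to Liu et al.~\cite{liu26}. They showed that the
dense DFP method can fail under inexact Wolfe steps on a uniformly convex
function with a H\"older continuous, non-Lipschitz Hessian. Interpolation by
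disjoint bumps and steps of size $k^{-2/3}$ appear in their work as well.
The mechanism here is necessarily different, since both dense methods converge
under the exact line search.

The article is organized as follows. Section \ref{sec:projection} defines the
sparse update and expresses it in suitable coordinates. Section
\ref{sec:failure} presents the counterexample. Section \ref{sec:positive}
treats the potentials which guarantee convergence, and Section
\ref{sec:conclusion} lists what remains open. The case of the identity as the
initial matrix is proved in the Appendix.

We use the following notations. The cone of $n$ by $n$ symmetric positive
definite matrices is $\PD(n)$. We put $\<A,B\>=\mathrm{tr}(AB^\top)$, and
$\|\cdot\|$ is the Euclidean or the spectral norm. The $i$-th unit vector is
$e_i$, and the $i$-th entry of $x_k$ is $x_{k,i}$. For sequences,
$A_k=\tO(A_k')$ means that $\|A_k\|\leq k^C|A_k'|$ for some constant $C$ and
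all large $k$. We write $A_k\approx A_k'$ if $A_k=\tO(A_k')$ and
$A_k'=\tO(A_k)$. Thus $\approx$ ignores signs and powers of $k$.

\section{Sparse quasi-Newton Updates as Bregman Projections}
\label{sec:projection}
We first recall the framework of \cite{KO1}. Then we derive the equations of
the update for matrices supported on paths of the sparsity graph.

\subsection{Bregman divergences and the sparse update}
A potential is a continuously differentiable and strictly convex function
$\varphi$ on $\PD(n)$. Its Bregman divergence is
\begin{align*}
 D_\varphi(P,Q)=\varphi(P)-\varphi(Q)-\<\nabla\varphi(Q),P-Q\>.
\end{align*}

\begin{definition}[$V$-Bregman divergence \cite{KO1}]
\label{def:V}
Let $V$ be a strictly convex and decreasing $C^3$ function on $(0,\infty)$, and
put $\nu(z)=-zV'(z)>0$. Suppose that $z\nu'(z)/\nu(z)<1/n$ for all $z>0$, and
that $z/\nu(z)^{n-1}\to0$ as $z\to0$. Then $\varphi(B)=V(\det B)$ is a
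potential, and its divergence is called the $V$-Bregman divergence.
\end{definition}
In this case $\nabla\varphi(B)=-\nu(\det B)B^{-1}$. The choice $V(z)=-\log z$
gives $\nu=1$ and the KL-divergence.

A sparsity pattern is a symmetric set $F$ of index pairs containing the
diagonal. We regard it also as a graph on $\{1,\ldots,n\}$. Let
\begin{align*}
 \cS=\{B\in\PD(n)\mid B_{ij}=0\ \text{for}\ (i,j)\notin F\},\qquad
 \cM_k=\{B\in\PD(n)\mid Bs_k=y_k\}.
\end{align*}
The \emph{sparse update} defines $B_{k+1}$ as the solution of
\begin{align}
 \label{eqn:update}
 \min_B\ D_\varphi(B,B_k)\quad\text{subject to}\quad B\in\cS\cap\cM_k.
\end{align}
This is the matrix $B^\star$ of \cite[Section 5.1]{KO1}. For
$\varphi=V(\det)$ we speak of the sparse $V$-BFGS method, and $V(z)=-\log z$
gives Fletcher's method. By strict convexity, a feasible matrix $B_{k+1}$ is
the unique solution if and only if
\begin{align}
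 \label{eqn:orthogonal}
 \<\nabla\varphi(B_{k+1})-\nabla\varphi(B_k),\,G-B_{k+1}\>=0
 \qquad\text{for all}\ G\in\cS\cap\cM_k.
\end{align}
An equivalent form is the extended Pythagorean theorem,
\begin{align}
 \label{eqn:pythagoras}
 D_\varphi(G,B_k)=D_\varphi(G,B_{k+1})+D_\varphi(B_{k+1},B_k),
 \qquad G\in\cS\cap\cM_k.
\end{align}

\begin{definition}[admissible function]
A $C^2$ function $f$ is admissible for $F$ if $\nabla^2f$ is Lipschitz
continuous, $\nabla^2f(x)\in\cS$ for all $x$, and
$\mu I\preceq\nabla^2f(x)\preceq\bar\mu I$ on $\Real^n$ for some
$\mu,\bar\mu>0$.
\end{definition}
For an admissible function, the averaged Hessian
$G_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt$ belongs to $\cS\cap\cM_k$. Hence
\eqref{eqn:update} is always feasible.

\subsection{Projection along paths}
\label{subsec:path}
\begin{definition}[two separated paths]
The pattern $F$ contains two separated paths if some eight vertices induce the
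disjoint union of two paths with four vertices each.
\end{definition}

\begin{example}
Suppose that the graph has two vertices at distance eight. Deleting the middle
vertex of a shortest path between them leaves two separated paths. This covers
the tridiagonal pattern for $n\geq9$, and every connected graph with degrees at
most $d$ once $n$ is large in terms of $d$. The band pattern $|i-j|\leq d$
contains two separated paths for $n\geq7d+2$.
\end{example}

On each path we label the vertices $1,2,3,4$ in order. We call $1$ and $4$ the
ends, and denote their neighbors by $1'=2$ and $4'=3$.

\begin{lemma}
\label{lem:edge}
Let $F$ contain two separated paths, and let $\varphi=V(\det)$. Suppose that
$B,B^+\in\cS$ are block diagonal with one block for each path, and that their
remaining blocks are $\nu(\det B)I$ and $\nu(\det B^+)I$, respectively. Let $s$
vanish outside the paths, with $s_2s_3\neq0$ on each path. Put
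$Z=\nu(\det B^+)(B^+)^{-1}-\nu(\det B)B^{-1}$. If
\begin{align}
 \label{eqn:edge}
 (s_je_i-s_ie_j)^\top Z\,(s_je_i-s_ie_j)=0
\end{align}
holds for each of the six edges $\{i,j\}$, then $B^+$ is the sparse update of
$B$ for the pair $s$ and $y=B^+s$.
\end{lemma}
\begin{proof}
By \eqref{eqn:edge}, the $2$ by $2$ submatrix of $Z$ on an edge has the form
$s\lambda^\top+\lambda s^\top$, with $s$ and $\lambda$ restricted to that edge.
A vertex $i$ shared by two edges has $s_i\neq0$, so both edges give
$\lambda_i=Z_{ii}/(2s_i)$. Put $\lambda_i=0$ outside the paths, where the rows
of $Z$ vanish. Since the paths are induced and no edge joins them, we obtain
$Z_{ij}=s_i\lambda_j+\lambda_is_j$ for all $(i,j)\in F$. For $G\in\cS$ with
$Gs=y$, it follows that $\<Z,G-B^+\>=2\lambda^\top(G-B^+)s=0$. This is
\eqref{eqn:orthogonal}.
\end{proof}
For the KL-divergence, the multiplier condition in this proof is the
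characterization found by Fletcher \cite{fletcher95}.

We parametrize the block of $B$ on a path by $h_1,h_4>0$,
$\beta_1,\beta_4\in\Real$ and $\Lambda\in\PD(2)$ through
\begin{align}
 \label{eqn:param}
 \xi^\top B\xi=\sum_{i=1,4}\frac{(\xi_i-\beta_i\xi_{i'})^2}{h_i}
 +(\xi_2,\xi_3)\Lambda^{-1}(\xi_2,\xi_3)^\top,\qquad\xi\in\Real^4.
\end{align}
This block is tridiagonal and positive definite, with determinant
$(h_1h_4\det\Lambda)^{-1}$. Two-dimensional vectors on the middle edge are
indexed by $2,3$, and we put $\sigma^\perp=(-\sigma_3,\sigma_2)^\top$. For a
step $s$ and a gradient $g$, define
\begin{align}
 \label{eqn:coordinates}
 \sigma=(s_2,s_3)^\top,\qquad r_i=s_i-\beta_i\sigma_{i'},\qquad
 \gamma_{i'}=g_{i'}+\beta_ig_i\qquad(i=1,4).
\end{align}
Quantities after the update carry the superscript $+$. We abbreviate
$\nu=\nu(\det B)$ and $\nu^+=\nu(\det B^+)$.

\begin{lemma}
\label{lem:coordinates}
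Suppose that $\sigma_2\sigma_3\neq0$ and that, for some numbers
$\tau_1,\tau_4$,
\begin{align}
 \label{eqn:beta}
 \beta_i^+-\beta_i=(1-\tau_i)r_i/\sigma_{i'}\qquad(i=1,4).
\end{align}
Put $\omega=\gamma^+-\gamma-(\Lambda^+)^{-1}\sigma$. On the path, the equations
$Bs=-\alpha g$ and $B^+s=g^+-g$ are equivalent, respectively, to
\begin{align}
 \label{eqn:direction}
 r_i&=-\alpha h_ig_i, & \sigma&=-\alpha\Lambda\gamma,\\
 \label{eqn:secant}
 \tau_ir_i&=h_i^+(g_i^+-g_i), & \sigma_{i'}\omega_{i'}&=(1-\tau_i)r_ig_i,
\end{align}
for $i=1,4$. The conditions \eqref{eqn:edge} are equivalent to
\begin{align}
 \label{eqn:end-edge}
 \nu\,(\sigma_{i'}^2h_i+r_i^2\Lambda_{i'i'})
 &=\nu^+(\sigma_{i'}^2h_i^++\tau_i^2r_i^2\Lambda^+_{i'i'})\qquad(i=1,4),\\
 \label{eqn:middle-edge}
 \nu\,(\sigma^\perp)^\top\Lambda\sigma^\perp
 &=\nu^+(\sigma^\perp)^\top\Lambda^+\sigma^\perp.
\end{align}
The path contributes $\sum_{i=1,4}\tau_ir_ig_i^++\sigma^\top\gamma^+$ to
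$s^\top g^+$.
\end{lemma}
\begin{proof}
Use the variables $(\xi_1-\beta_1\xi_2,\xi_2,\xi_3,\xi_4-\beta_4\xi_3)$. Then
$B^{-1}$ becomes $h_1\oplus\Lambda\oplus h_4$, the step becomes
$(r_1,\sigma,r_4)$, and the gradient becomes $(g_1,\gamma,g_4)$. The linear
form $\sigma_{i'}\xi_i-s_i\xi_{i'}$ equals
$\sigma_{i'}(\xi_i-\beta_i\xi_{i'})-r_i\xi_{i'}$. This gives
\eqref{eqn:direction} and the left sides of \eqref{eqn:end-edge} and
\eqref{eqn:middle-edge}.

In the variables defined by $\beta^+$, the step is
$(\tau_1r_1,\sigma,\tau_4r_4)$ by \eqref{eqn:beta}, and the entry $i'$ of
$g^+-g$ is $\gamma^+_{i'}-\gamma_{i'}-(\beta_i^+-\beta_i)g_i$. The other
assertions follow in the same way.
\end{proof}
Note that $\beta$ does not occur in
\eqref{eqn:direction}--\eqref{eqn:middle-edge} or in the determinant. We can
therefore solve these equations first and recover $\beta$ afterwards.

\section{Failure of Global Convergence}
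\label{sec:failure}
The main result is the following.

\begin{theorem}[failure of the sparse $V$-BFGS method]
\label{thm:main}
Let $n\geq9$ and let $F$ contain two separated paths. Let $V$ be any function
as in Definition \ref{def:V}, and fix $0<c_1<1/2$. Then there exist an
admissible function $f\in C^\infty(\Real^n)$ with
\begin{align*}
 \tfrac13I\preceq\nabla^2f(x)\preceq3I\qquad(x\in\Real^n),
\end{align*}
a point $x_0$ and a matrix $B_0\in\cS$ with the following properties.
\begin{description}
 \item[(a)] The sparse $V$-BFGS method with the exact line search is well
 defined for all $k$, and $x_k$ converges to a point $x_\infty$ with
 $\|\nabla f(x_\infty)\|>1$.
 \item[(b)] Each $\alpha_k$ satisfies the strong Wolfe conditions for every
 $c_2$. It is also the first of the numbers $1,\frac12,\frac14,\ldots$ which
 satisfies the Armijo condition.
\end{description}
\end{theorem}

The matrix $B_0$ in this theorem is very ill-conditioned. For a dense update
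one could turn it into $I$ by a linear change of variables, but that would
destroy the sparsity pattern. A separate argument, given in Appendix
\ref{app:identity}, yields the following.

\begin{theorem}[failure from the identity matrix]
\label{thm:identity}
Let $n$ and $F$ be as in Theorem \ref{thm:main}. There exist an admissible
$f\in C^\infty(\Real^n)$ and a point $x_0$ such that Fletcher's method, with
$B_0=I$ and the exact line search, converges to a non-stationary point.
\end{theorem}

We describe the idea before the proof. In each step, one end of each path moves
and the other end almost rests. A moving vertex $1$ jumps across its optimal
value, and the vertex $4$ of the other path descends just enough to make the
line search exact. The jumps have size $k^{-2/3}$, so the total descent is
finite. In the meantime the secant condition lowers the approximate curvature
at the resting ends, and this makes them move in the next step.

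This cycle requires a very large eigenvalue of $B_k^{-1}$ on each middle edge.
Each update reflects the corresponding eigenvector, and the reflection depends
slightly on the position of the vertex $1$. The jumps are in resonance with the
reflections, as in the construction of von Neumann and Wigner \cite{vNW29}.
Since the jumps are not summable, the eigenvalue grows like $\exp(ck^{1/3})$,
which is enough to sustain the cycle forever.

We use the scales
\begin{align*}
 \eps_k=2^{-k^{1/4}},\qquad
 \alpha_k=2^{-\lceil2k^{1/4}\rceil}\approx\eps_k^2,\qquad
 M_k=\exp\big((k/2)^{1/3}\big).
\end{align*}
Then $\eps_k$ decays faster than every power of $1/k$, and $1/M_k$ decays
faster than every power of $\eps_k$. Moreover $\eps_{k+1}/\eps_k\to1$,
$M_{k+1}/M_k\to1$, and $\sum_{l\geq k}l^C\eps_l=\tO(\eps_k)$ for every $C$.

\subsection{Reference sequences}
Let us define
\begin{align*}
 m_j=(-1)^{\lfloor j/2\rfloor}\exp(j^{1/3}),\qquad
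 u_j=\frac{m_{j-1}+m_{j+1}}{2m_j}
 =(-1)^j\Big(\frac13j^{-2/3}+O(j^{-2})\Big).
\end{align*}
The expansion follows from Taylor's formula. The numbers
$\delta_j=(u_j-u_{j-1})u_j$ are asymptotic to $\frac29j^{-4/3}$. Choose $j_0$
such that $\delta_j>0$ for $j>j_0$ and $\sum_{j>j_0}\delta_j\leq1/8$. Put
$w_{j_0}=1$, and let $w_j$ be the larger root of
\begin{align}
 \label{eqn:w}
 (w_j-w_{j-1})w_j+\delta_j=0.
\end{align}
If $w_{j-1}\geq3/4$, this root is real and at least $1/2$, so that
$0<w_{j-1}-w_j\leq2\delta_j$. By induction, $w_j$ decreases to a limit
$w_\infty\geq3/4$, and $w_{j-1}-w_j\geq\delta_j$.

Number the two paths by $\iota=0,1$. On the path $\iota$ and for large $k$, the
table below defines an ordering $(a,p,q,b)$ of the vertices, a point
$\bar x_k\in\Real^4$, a vector $v_k=(v_{k,2},v_{k,3})^\top$ and a number
$\bar t_k$. In step $k$ the end $a$ moves and the end $b$ rests. Their
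neighbors are $p=a'$ and $q=b'$.
\begin{center}
\begin{tabular}{c|cccc}
 $k$ & $(a,p,q,b)$ & $\bar x_k$ & $v_k$ & $\bar t_k$\\ \hline
 $2j+\iota$ & $(1,2,3,4)$ & $(u_{j-1},0,0,w_{j-1+\iota})$
 & $(m_{j-1}+m_j,\ m_{j-1})$ & $1/2$\\
 $2j+\iota+1$ & $(4,3,2,1)$ & $(u_j,0,0,w_{j-1+\iota})$
 & $(m_{j-1}+m_j,\ m_j)$ & $1+u_j$
\end{tabular}
\end{center}
We also put
\begin{align*}
 \bar s_k=\bar x_{k+1,a}-\bar x_{k,a},\qquad
 \pi_k=2^{(k-\iota)\bmod4}\,\eps_k/M_k,\qquad
 \gamma_k=\pi_kv_k^\perp,
\end{align*}
where the residue lies in $\{0,1,2,3\}$. For large $k$ these sequences have the
following properties, in which $a,p,q,b$ refer to step $k$.
\begin{description}
 \item[(R1)] The points $\bar x_k$ and $\bar x_{k+1}$ differ only in the entry
 $a$. We have $\bar s_k\bar x_{k,a}<0$ and
 $\bar s_k\approx\bar x_{k,1}\approx\bar x_{k,4}\approx1$. The sum of
 $\bar s_k\bar x_{k+1,a}$ over the two paths is zero.
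 \item[(R2)] We have $v_{k+1,p}=v_{k,p}$ and
 $v_{k+1,q}+v_{k,q}=2\bar t_kv_{k,p}$. Both entries of $v_k$, and
 $v_{k+1,q}\pm v_{k,q}$, are $\approx M_k$.
 \item[(R3)] We have $\gamma_{k+1,q}=(\pi_{k+1}/\pi_k)\gamma_{k,q}$. Both
 entries of $\gamma_k$, and $\gamma_{k+1,q}-\gamma_{k,q}$, are
 $\approx\eps_k$. The numbers $\pi_{k+1}-\pi_k$ and $|v_{k+1,q}|-|v_{k,q}|$
 have the same sign.
\end{description}
For the last part of (R1), let $j=\lfloor k/2\rfloor$. One path moves from
$u_{j-1}$ to $u_j$ and the other from $w_{j-1}$ to $w_j$, so \eqref{eqn:w}
applies. Property (R2) follows from the table and from
$|m_j|-|m_{j-1}|\sim\frac13j^{-2/3}|m_j|$. For (R3), note that $m_{j-1}$ and
$m_j$ have the same sign exactly when $j$ is odd. Hence
$|v_{k+1,q}|<|v_{k,q}|$ exactly when $k-\iota\equiv3\pmod4$. Along these $k$
the ratio $\pi_{k+1}/\pi_k$ tends to $1/8$, and along the others it tends
to $2$.

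\subsection{An exact sequence of projections}
We now correct the reference sequences so that all equations of the method hold
exactly. The objective function is not involved yet.

\begin{lemma}
\label{lem:run}
Under the assumptions of Theorem \ref{thm:main}, there are $K$ and sequences
$x_k,g_k\in\Real^n$ and $B_k\in\cS$, $k\geq K$, with the following properties.
Here $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.
\begin{description}
 \item[(a)] We have $B_ks_k=-\alpha_kg_k$ and $g_{k+1}^\top s_k=0$, and
 $B_{k+1}$ solves \eqref{eqn:update}.
 \item[(b)] The vectors $x_k$ and $g_k$ vanish outside the paths. On each path,
 $x_k-\bar x_k$ and $g_k-\bar x_k$ are $\tO(\eps_k)$.
 \item[(c)] On each path, $s_{k,p}\approx s_{k,q}\approx\eps_k$, while
 $s_{k,b}$, $y_{k,b}$, $y_{k,q}$ and $s_{k,q}-\bar t_ks_{k,p}$ are
 $\tO(\eps_k^2)$.
\end{description}
\end{lemma}
\begin{proof}
We drop the index $k$ and write $+$ for $k+1$. The labels $a,p,q,b$ always
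refer to step $k$. The vector $\gamma$ of Lemma \ref{lem:coordinates} will be
exactly the reference vector $\gamma_k$.

\medskip\noindent\emph{Step 1: the unknowns.}
For each path and each $k\geq K$ we introduce seven unknowns, numbered by $d$,
with the following reference values.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|ccccccc}
 $d$ & 1 & 2 & 3 & 4 & 5 & 6 & 7\\ \hline
 unknown & $g_a^+$ & $g_b^+$ & $\tau_a$ & $\ell$ & $\tau_b$ & $t$ & $\sigma_q$\\
 reference & $\bar x_a^+$ & $\bar x_b^+$ & $1$ & $1$ & $-|v_q/v_q^+|$ & $\bar t$
 & $-\dfrac{(1+|v_q/v_q^+|)\,\alpha\bar x_b^2}{\gamma_q^+-\gamma_q}$
\end{tabular}
\end{center}
The first six reference values are $\approx1$ and the last is $\approx\eps$.
Let the $d$-th unknown range over the closed interval in which its relative
deviation from the reference value is at most $\eps^{2-d/8}$. Let $\Omega$ be
the product of all these intervals. The estimates below are uniform on
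$\Omega$, with constants independent of $K$, and we take $K$ large.

At $k=K$ put $g_i=\bar x_i$ for $i=1,4$, $h_b=1$ and $N=1$. For all $k\geq K$
define
\begin{align}
 \label{eqn:derived}
 \begin{aligned}
 \sigma_p&=\sigma_q/t, & r_a&=\bar s/\tau_a, & r_b&=-\alpha h_bg_b,\\
 h_a&=-\frac{r_a}{\alpha g_a},\quad &
 h_a^+&=\frac{\bar s}{g_a^+-g_a},\quad & N^+&=\ell N.
 \end{aligned}
\end{align}
The two ends exchange their roles in each step. Thus $h_b$ is defined in the
preceding step and $h_b^+$ in the following one. By (R1), all $h_i$ are
positive, and
\begin{align*}
 \sigma_p\approx\sigma_q\approx\eps,\quad r_a\approx1,\quad
 r_b\approx\eps^2,\quad h_a\approx h_b^+\approx\eps^{-2},\quad
 h_b\approx h_a^+\approx1.
\end{align*}
Also $1/2\leq N\leq2$, because $\sum_{k\geq K}\eps_k$ is small.

Since $v^\top\gamma=0$, we have
\begin{align*}
 \sigma^\top\gamma=\sigma_q\gamma_q\Big(1-\frac{v_q}{tv_p}\Big),\qquad
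 1-\frac{v_q}{\bar tv_p}=\frac{v_q^+-v_q}{v_q^++v_q}\approx1.
\end{align*}
The last fraction has the sign of $|v_q^+|-|v_q|$. By the choice of the seventh
reference value, $\sigma_q\gamma_q$ has the sign of $\pi-\pi^+$. Hence (R3)
gives
\begin{align}
 \label{eqn:sign}
 \sigma^\top\gamma<0,\qquad\sigma^\top\gamma\approx\eps^2.
\end{align}
By (R2), both $|v^\top\sigma^\perp|=|\sigma_p(v_q-tv_p)|$ and
$|(v^+)^\top\sigma^\perp|=|\sigma_p(v_q^+-tv_p)|$ are $\approx M\eps$.

\medskip\noindent\emph{Step 2: the matrices.}
For a number $\nu_k>0$ common to both paths, put
\begin{align}
 \label{eqn:Lambda}
 \Lambda=\frac{N^2}{\nu_k}vv^\top+E,\qquad
 E=\frac{\sigma\sigma^\top}{-\alpha\,\sigma^\top\gamma}=\tO(\eps^{-2}).
\end{align}
By \eqref{eqn:sign}, $\Lambda$ is positive definite. It satisfies
$\sigma=-\alpha\Lambda\gamma$, and
\begin{align}
 \label{eqn:inverse}
 \det\Lambda=\frac{N^2(v^\top\sigma^\perp)^2}{-\nu_k\alpha\,\sigma^\top\gamma},
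 \qquad
 \Lambda^{-1}=\frac{\alpha\,\gamma\gamma^\top}{-\sigma^\top\gamma}
 +\frac{\nu_k\,\sigma^\perp(\sigma^\perp)^\top}{N^2(v^\top\sigma^\perp)^2}.
\end{align}
The matrix $B_k$ will consist of two blocks \eqref{eqn:param} and the block
$\nu_kI_{n-8}$. Whatever $\beta$ is, we have $\det B_k=C_k\nu_k^{n-6}$, where
$C_k\approx\eps^8M^{-4}$ does not depend on $\nu_k$.

By Definition \ref{def:V}, the derivative of $\log(z/\nu(z)^{n-6})$ with
respect to $\log z$ exceeds $6/n$. Hence $z/\nu(z)^{n-6}=C_k$ has a unique
solution $z_k$, which depends continuously on $C_k$. We set $\nu_k=\nu(z_k)$,
so that $\nu_k=\nu(\det B_k)$. For large $k$ we have $C_k\leq1$ and
$z_k\leq1$. Since $n-6\geq3$, this gives $\nu_k\leq C_k^{-1/3}$, and therefore
\begin{align}
 \label{eqn:nu}
 \nu_k/M^2=\tO(M^{-2/3}\eps^{-3})=\tO(\eps^6).
\end{align}
Now \eqref{eqn:inverse} shows that $\Lambda^{-1}=\tO(\eps^2)$. Thus the vector
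$\omega$ of Lemma \ref{lem:coordinates} satisfies
\begin{align}
 \label{eqn:omega}
 \omega=\gamma^+-\gamma+\tO(\eps^3).
\end{align}

Substitute \eqref{eqn:Lambda} into \eqref{eqn:end-edge} and
\eqref{eqn:middle-edge}. On each side, the ratio of the terms containing $h$ or
$E$ to the term containing $v$ is
$\tO((\nu_k+\nu_{k+1})M^{-2}\eps^{-4})=\tO(\eps^2)$. The power $\eps^{-4}$
comes from $\sigma_q^2h_b^+/r_b^2$. For each of the three equations, let
$\eta$ and $\eta'$ be these ratios on the left and on the right, and form
$\kappa=\sqrt{(1+\eta)/(1+\eta')}$. We obtain continuous functions
$\kappa_a,\kappa_b,\kappa_0=1+\tO(\eps^2)$ on $\Omega$, and the three equations
become
\begin{align}
 \label{eqn:kappa}
 \ell^2\tau_a^2=\kappa_a^2,\qquad
 \ell^2\tau_b^2(v_q^+)^2=\kappa_b^2v_q^2,\qquad
 \ell^2(v_q^+-tv_p)^2=\kappa_0^2(v_q-tv_p)^2.
\end{align}

\medskip\noindent\emph{Step 3: a fixed point.}
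For both paths and all $k\geq K$, consider the system
\begin{align}
 g_a^+&=\bar x_a^+-(\tau_br_bg_b^++\sigma^\top\gamma^+)/\bar s,\tag{F1}\\
 g_b^+&=g_b+\tau_br_b/h_b^+,\tag{F2}\\
 \tau_a&=1-\sigma_p\omega_p/(r_ag_a),\tag{F3}\\
 \ell&=\kappa_a/\tau_a,\tag{F4}\\
 \tau_b&=-(\kappa_b/\ell)\,|v_q/v_q^+|,\tag{F5}\\
 t&=\frac{\ell v_q^++\kappa_0v_q}{(\ell+\kappa_0)v_p},\tag{F6}\\
 \sigma_q&=-(1-\tau_b)\,\alpha h_bg_b^2/\omega_q.\tag{F7}
\end{align}
We compare each right side with the reference value of the left side.
\begin{itemize}
 \item In (F1) and (F3), the relative deviation is $\tO(\eps^2)$.
 \item In (F2), the last term is $\tO(\eps^4)$. The number $g_b$ is the first
 unknown of the preceding step, or is exact if $k=K$, and
 $\bar x_b^+=\bar x_b$.
 \item In (F4), (F5) and (F6), the deviation comes only from the $\kappa$'s and
 from $\tau_a$ or $\ell$. For (F6) we use (R2).
 \item In (F7), it comes from \eqref{eqn:omega}, from $\tau_b$, and from $g_b$
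 and $h_b$. The last two depend only on the first two unknowns of the two
 preceding steps, and $h_b=1$ at the reference values.
\end{itemize}
Thus, apart from errors $\tO(\eps^2)$, the $d$-th right side is affected only
by unknowns with numbers less than $d$, and with factors $\tO(1)$. Its relative
deviation is $\tO(\eps^{2-(d-1)/8})$, which is at most $\eps^{2-d/8}$ when $K$
is large.

The right sides therefore map $\Omega$ into itself. Each of them is a
continuous function of finitely many unknowns, so the map is continuous in the
product topology. The set $\Omega$ is a compact convex subset of the locally
convex space $\Real^{\mathbb N}$. By the Schauder--Tychonoff theorem, the map
has a fixed point.

At the fixed point, \eqref{eqn:direction} holds by \eqref{eqn:derived} and
\eqref{eqn:Lambda}. The equations \eqref{eqn:secant} hold by
\eqref{eqn:derived}, (F2), (F3) and (F7). The equations \eqref{eqn:kappa} hold
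by (F4), (F5) and (F6).

\medskip\noindent\emph{Step 4: return to the original coordinates.}
By (F3) we have $1-\tau_a=\tO(\eps^2)$. Hence
$(1-\tau_i)r_i/\sigma_{i'}=\tO(\eps)$ for both ends, and we may define
\begin{align}
 \label{eqn:beta-tail}
 \beta_{k,i}=-\sum_{l\geq k}\frac{(1-\tau_{l,i})r_{l,i}}{\sigma_{l,i'}}
 =\tO(\eps_k).
\end{align}
Then \eqref{eqn:beta} holds, and $B_k$ is determined. Define $s_k$ and $g_k$ by
\eqref{eqn:coordinates} on the paths and by zero elsewhere. On each path we
obtain $g_k=\bar x_k+\tO(\eps)$, $s_a=\bar s+\tO(\eps^2)$ and
$s_b=\tO(\eps^2)$. Therefore the points
\begin{align*}
 x_k=\bar x_k-\sum_{l\geq k}\big(s_l-(\bar x_{l+1}-\bar x_l)\big),
\end{align*}
extended by zero outside the paths, satisfy $x_{k+1}-x_k=s_k$ and (b).

Lemmas \ref{lem:edge} and \ref{lem:coordinates} show that
$B_ks_k=-\alpha_kg_k$ and that $B_{k+1}$ is the sparse update. By (F1), each
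path contributes $\bar s\bar x_a^+$ to $s_k^\top g_{k+1}$, and the sum is zero
by (R1). This proves (a). Finally, $y_b=\tO(\eps^4)$ by (F2), and
\begin{align*}
 y_q=[(\Lambda^+)^{-1}\sigma]_q-\beta_b^+y_b=\tO(\eps^3),\qquad
 s_q-\bar ts_p=(t-\bar t)\sigma_p=\tO(\eps^2).
\end{align*}
This proves (c).
\end{proof}

\subsection{Construction of the objective function}
\label{subsec:function}
It remains to realize the vectors $g_k$ as gradients. The interpolation must
preserve both convexity and the sparsity pattern.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\chi$ be a smooth function on $\Real^2$ which equals one on the disc of
radius $1/2$ and vanishes outside the unit disc. On each path we start from
\begin{align*}
 Q(\xi)&=\tfrac12\xi_1^2+\tfrac12\xi_2^2-\xi_2\xi_3+\xi_3^2+\tfrac12\xi_4^2,\\
 f_0(\xi)&=Q(\xi)-\chi\Big(\frac{\xi_1}{\delta},\frac{\xi_2}{\delta}\Big)
 \frac{\xi_1\xi_2^2}{2(1+\xi_1)}.
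\end{align*}
The eigenvalues of $\nabla^2Q$ are $1$ and $(3\pm\sqrt5)/2$. The Hessian of
$f_0-Q$ is $O(\delta)$, and we fix $\delta\in(0,1)$ so that its norm is at most
$1/50$. For small $(\xi_1,\xi_2)$, the coefficient of $\xi_2^2$ in $f_0$ is
$1/(2(1+\xi_1))$.

Put $\Delta_k=g_k-\nabla f_0(x_k)$ on the path. Since
$\nabla f_0(\bar x_k)=\bar x_k$, Lemma \ref{lem:run}(b) gives
$\Delta_k=\tO(\eps_k)$. The partial derivatives $\partial_bf_0$ and
$\partial_qf_0$ do not depend on $\xi_a$. The other entries of $x_k$ and
$x_{k+1}$ are within $\tO(\eps_k)$ of those of $\bar x_k$. Expanding at
$\bar x_k$ and using Lemma \ref{lem:run}(c), we find
\begin{align*}
 \partial_bf_0(x_{k+1})-\partial_bf_0(x_k)
 &=s_{k,b}+\tO(\eps_k^2)=\tO(\eps_k^2),\\
 \partial_qf_0(x_{k+1})-\partial_qf_0(x_k)
 &=s_{k,q}/\bar t_k-s_{k,p}+\tO(\eps_k^2)=\tO(\eps_k^2).
\end{align*}
Let $P_k\xi=(\xi_b,\xi_q)^\top$ be the projection onto the resting edge of step
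$k$. As $P_ky_k=\tO(\eps_k^2)$, we have shown that
\begin{align*}
 P_k(\Delta_{k+1}-\Delta_k)=\tO(\eps_k^2),\qquad\|P_ks_k\|\approx\eps_k.
\end{align*}
For vectors $d\neq0$ and $\eta$, the symmetric matrix
$(\eta d^\top+d\eta^\top)/\|d\|^2-(\eta^\top d)dd^\top/\|d\|^4$ maps $d$ to
$\eta$ and has norm at most $3\|\eta\|/\|d\|$. Hence there is a symmetric
$A_k=\tO(\eps_k)$ with $A_kP_ks_k=P_k(\Delta_{k+1}-\Delta_k)$. Define
\begin{align*}
 \phi_k(\xi)=\chi(k^2\zeta)
 \Big((P_k\Delta_k)^\top\zeta+\tfrac12\zeta^\top A_k\zeta\Big),
 \qquad\zeta=P_k(\xi-x_k).
\end{align*}
For large $k$, the gradient of $\phi_k$ in the variables $(\xi_b,\xi_q)$ is
$P_k\Delta_k$ at $x_k$ and $P_k\Delta_{k+1}$ at $x_{k+1}$. For each fixed $r$,
the $C^r$ norm of $\phi_k$ is $\tO(\eps_k)$. Thus $\sum_{k\geq K_1}\phi_k$ is a
$C^\infty$ function with bounded derivatives, and its Hessian has norm at most
$1/50$ if $K_1$ is large.

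In the plane of the resting edge, $\phi_k$ is supported in a disc of radius
$k^{-2}$. For $b=1$ the centers are within $\tO(\eps_k)$ of the successive
points $(u_j,0)$, and for $b=4$ of the successive points $(w_j,0)$, where
$j=k/2+O(1)$. Among large indices, the distance from $u_j$ to the other
$u_{j'}$ is at least a constant times $j^{-5/3}$. For $w_j$ it is at least a
constant times $j^{-4/3}$. Hence the discs in each plane are disjoint if $K_1$
is large.

Let $f$ be the sum of $f_0+\sum_{k\geq K_1}\phi_k$ over the two paths, plus
half the sum of the squares of the other variables. For $k>K_1$, each outer
edge rests in exactly one of the steps $k-1$ and $k$. It follows that
$\nabla f(x_k)=g_k$. Every term of $f$ involves only the variables of one
vertex or one edge, so the Hessian has the pattern $F$. Its eigenvalues lie
between $(3-\sqrt5)/2-1/25>1/3$ and $(3+\sqrt5)/2+1/25<3$.

By Lemma \ref{lem:run}(a), every tail of $(x_k,B_k)_{k>K_1}$ is a run of the
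sparse $V$-BFGS method with the exact line search. The points $x_k$ converge,
and $\|g_k\|\to\sqrt2\,w_\infty>1$. This proves (a).

For (b), put $\psi_k(t)=f(x_k+ts_k)-f(x_k)$ and
$\Theta_k=s_k^\top\nabla^2f(x_\infty)s_k$. We have $\psi_k'(1)=0$, and
$\psi_k''=(1+o(1))\Theta_k$ uniformly on $[0,2]$. Hence
\begin{align*}
 \psi_k'(0)/\Theta_k\to-1,\qquad\psi_k(1)/\Theta_k\to-1/2,\qquad
 \psi_k(2)/\Theta_k\to0.
\end{align*}
For large $k$, the Armijo condition holds at $t=1$ and fails at $t=2$. By
convexity it fails for all $t\geq2$. Since $\alpha_k$ is a power of $1/2$,
backtracking selects it. The curvature condition holds because $\psi_k'(1)=0$.
We start the run at a sufficiently large index and renumber it.
\end{proof}

\begin{remark}
The variables outside the paths never move, but the failure does not come from
these zero components. The assumption $n\geq9$ was used only for
\eqref{eqn:nu}. If $\nu$ is bounded, as in Fletcher's method, the proof also
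works for $n=8$, where there are no such variables.
\end{remark}

\section{Potentials which Guarantee Global Convergence}
\label{sec:positive}
Theorem \ref{thm:main} shows that no choice of $V$ repairs the sparse update.
We now turn to general potentials and give a sufficient condition in terms of
the Bregman balls
\begin{align*}
 \mathcal B_\varphi(t)=\{B\in\PD(n)\mid D_\varphi(I,B)\leq t\}.
\end{align*}
Let $\cond_\varphi(t)$ be the supremum of the spectral condition number over
$\mathcal B_\varphi(t)$.

\begin{theorem}[global and superlinear convergence]
\label{thm:positive}
Let $\varphi$ be a potential whose balls $\mathcal B_\varphi(t)$ are compact,
and suppose that
\begin{align}
 \label{eqn:growth}
 \int_1^\infty\frac{dt}{t\sqrt{\cond_\varphi(t)}}=\infty.
\end{align}
Let $F$ be any pattern and $f$ any admissible function. Then, for all $x_0$ and
$B_0\in\cS$, the sparse update with step lengths satisfying \eqref{eqn:wolfe}
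is well defined, and the iterates reach or converge to the minimizer $x^*$. If
$\alpha_k=1$ is taken whenever it satisfies \eqref{eqn:wolfe}, the convergence
is Q-superlinear.
\end{theorem}
The proof uses a bounded deterioration estimate in the tradition of
\cite{BDM73,BN89}. The condition \eqref{eqn:growth} makes it effective far from
the solution.

\begin{proof}
We write $D=D_\varphi$ and assume that $g_k\neq0$ for all $k$. The letters $c$
and $C$ denote positive constants. Let $\mathcal K\subset\PD(n)$ be a compact
convex set containing $I$ and all Hessians of $f$. For a small fixed
$\delta>0$, for $G\in\mathcal K$ and for symmetric $Z$ with $\|Z\|\leq1$, the
inequality $D(G+\delta Z,B)\geq0$ reads
\begin{align*}
 \delta\<\nabla\varphi(B),Z\>\leq D(G,B)+\varphi(G+\delta Z)-\varphi(G).
\end{align*}
Therefore
\begin{align}
 \label{eqn:gradient-bound}
 \|\nabla\varphi(B)\|\leq C(1+D(G,B)).
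\end{align}
Since $\varphi$ is Lipschitz on $\mathcal K$, it follows that
\begin{align}
 \label{eqn:change}
 1+D(G',B)\leq(1+C\|G'-G\|)(1+D(G,B)),\qquad G,G'\in\mathcal K.
\end{align}
In particular, the sublevel sets of $D(G,\cdot)$ are compact.

First we show that \eqref{eqn:update} has a solution. Given a feasible $B$, let
$B'$ minimize $D(\cdot,B_k)$ on the segment from the averaged Hessian $G_k$ to
$B$. Then
\begin{align*}
 0\geq\<\nabla\varphi(B')-\nabla\varphi(B_k),B'-G_k\>
 =D(G_k,B')+D(B',B_k)-D(G_k,B_k).
\end{align*}
So the minimization may be restricted to the compact set of feasible matrices
$B'$ with $D(G_k,B')\leq D(G_k,B_k)$, and the minimum is attained.

Put $\Psi_k=1+D(G_k,B_k)$ and $L_k=\sum_{j<k}\|s_j\|$. From
\eqref{eqn:pythagoras}, \eqref{eqn:change} and the Lipschitz continuity of the
Hessian, we obtain
\begin{align}
 \label{eqn:deterioration}
 \Psi_{k+1}\leq\big(1+C\|s_k\|+C\|s_{k+1}\|\big)
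 \big(\Psi_k-D(B_{k+1},B_k)\big).
\end{align}
The steps are bounded, since the iterates stay in a level set of $f$. Hence
$D(I,B_k)\leq Ce^{CL_k}$.

Let $\theta_k$ be the angle between $s_k$ and $-g_k$. Its cosine is at least
the inverse square root of the condition number of $B_k$. Put
$\Gamma_k=f(x_k)-f(x^*)$. The Armijo condition and
$\|g_k\|^2\geq2\mu\Gamma_k$ give
\begin{align*}
 \sqrt{\Gamma_k}-\sqrt{\Gamma_{k+1}}
 &\geq\frac{c_1\|g_k\|\|s_k\|\cos\theta_k}{2\sqrt{\Gamma_k}}\\
 &\geq\frac{c\,(L_{k+1}-L_k)}{\sqrt{\cond_\varphi(Ce^{CL_k})}}
 \geq c\int_{L_k}^{L_{k+1}}\frac{dL}{\sqrt{\cond_\varphi(Ce^{CL})}}.
\end{align*}
The left side is summable. By \eqref{eqn:growth}, the integral over
$[0,\infty)$ diverges. Therefore $L_k$ is bounded, and the matrices $B_k$ stay
in a compact subset of $\PD(n)$. Under \eqref{eqn:wolfe}, Zoutendijk's theorem
\cite[Theorem 3.2]{NW99} gives $\sum_k\|g_k\|^2\cos^2\theta_k<\infty$. Hence
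$x_k\to x^*$.

Summing \eqref{eqn:deterioration} now gives $\sum_kD(B_{k+1},B_k)<\infty$. By
compactness and strict convexity, $B_{k+1}-B_k\to0$. Since
$B_{k+1}s_k=G_ks_k$, we get
\begin{align*}
 (B_k-\nabla^2f(x^*))s_k=(B_k-B_{k+1})s_k+(G_k-\nabla^2f(x^*))s_k=o(\|s_k\|).
\end{align*}
This is the condition of Dennis and Mor\'e \cite{DM77}. For $c_1<1/2$, it
implies that the unit step satisfies \eqref{eqn:wolfe} for all large $k$, and
that the convergence with unit steps is Q-superlinear.
\end{proof}

\begin{example}
\label{ex:steep}
Fix any $R\geq1$. In terms of the eigenvalues $\lambda_i$ of $B$, let
\begin{align*}
 \varphi_R(B)=-\log\det B+\sum_{i=1}^n
 \Big\{\exp\big((\lambda_i-R)_+^2\big)
 +\exp\big((\lambda_i^{-1}-R)_+^2\big)\Big\},
\end{align*}
where $t_+=\max\{t,0\}$. This is the trace of a strictly convex $C^1$ function
of $B$, so it is a potential. The bound \eqref{eqn:gradient-bound} holds for
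every potential. It shows that $\lambda_i$ and $\lambda_i^{-1}$ are
$O(\sqrt{\log t})$ on $\mathcal B_{\varphi_R}(t)$ as $t\to\infty$. Thus the
balls are compact, $\cond_{\varphi_R}(t)=O(\log t)$, and \eqref{eqn:growth}
holds.

No relation between $R$ and the curvature of $f$ is required. By
\eqref{eqn:orthogonal}, the update coincides with Fletcher's whenever $B_k$ and
its Fletcher update have all their eigenvalues in $[1/R,R]$.
\end{example}

\begin{remark}
The balls of the KL-divergence are compact, and \eqref{eqn:growth} was used
only to bound $L_k$. Hence, on an admissible function and under
\eqref{eqn:wolfe}, Fletcher's method can fail only along a trajectory of
infinite length. This feature of the counterexample is unavoidable.
\end{remark}

\section{Concluding Remarks}
\label{sec:conclusion}
We have shown that the least-change principle of the BFGS formula does not
carry its global convergence over to sparse matrices. The failure is shared by
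all $V$-Bregman divergences, and neither smoothness, good conditioning nor the
exact line search prevents it. On the other hand, a potential satisfying
\eqref{eqn:growth} gives global and superlinear convergence for every pattern.
The choice of geometry on $\PD(n)$ can therefore decide whether a quasi-Newton
method converges at all. This gives one answer to the question of Kanamori and
Ohara on geometry and numerical behavior.

Several questions remain. Our objective function is fitted to one trajectory
and is not analytic, and we make no claim about typical starting points. The
proof concerns the exact projection onto $\cS\cap\cM_k$. It does not cover a
fixed number of alternating projections, and so it does not cover Yamashita's
update. We have not classified the patterns without two separated paths, such
as the arrowhead pattern. Finally, the potential of Example \ref{ex:steep}
involves eigenvalues. For large problems it would be useful to have a potential
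which satisfies \eqref{eqn:growth} and can be evaluated from a sparse
factorization.

\appendix
\section{Proof of Theorem \ref{thm:identity}}
\label{app:identity}
Let $V(z)=-\log z$. We take the run of Theorem \ref{thm:main} from a large
index $k_0$ on, and we add one step in front of it which starts from a diagonal
matrix. The block of $B_k$ outside the paths is $I$, and we keep it.

\medskip\noindent\emph{Step 1: normalization.}
On each path, replace the variable $\xi_i$ by $\xi_i-\beta_{k_0,i}\xi_{i'}$ for
$i=1,4$. This replaces $\beta_k$ by $\beta_k-\beta_{k_0}$ and leaves
\eqref{eqn:beta}--\eqref{eqn:middle-edge} unchanged. We again have a run of
Fletcher's method with the exact line search.

By \eqref{eqn:beta-tail}, the change of variables is close to the identity. It
adds to $Q$ small quadratic forms in $(\xi_1,\xi_2)$ and in $(\xi_3,\xi_4)$. We
multiply these forms by $\chi(\cdot/4)$, which changes nothing near the
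iterates. For large $k_0$, the objective function on each path is then
\begin{align}
 \label{eqn:normalized}
 Q(\xi)+\Phi_1(\xi_1,\xi_2)+\Phi_4(\xi_4,\xi_3).
\end{align}
Here $\Phi_1$ and $\Phi_4$ are smooth, vanish outside the disc of radius $4$,
and have Hessians of norm at most $1/10$.

Let $x,g,B$ be the data at the index $k_0$. On each path,
$B^{-1}=h_1\oplus\Lambda\oplus h_4$ and $g=(g_1,\gamma,g_4)$ with
$g_1g_4\neq0$. By \eqref{eqn:Lambda} and \eqref{eqn:nu}, we have
$\Lambda_{23}\neq0$. By \eqref{eqn:direction}, both entries of $\Lambda\gamma$
are nonzero.

\medskip\noindent\emph{Step 2: the preceding step.}
We look for a vector $s$, supported on the paths, such that $g^-=g-Bs$
satisfies $s_ig_i^-<0$ at all eight vertices. For a number $c\in(0,1)$ common
to both paths, let $B^-$ be diagonal with entries $-g_i^-/(cs_i)$ on the paths
and $1$ elsewhere. Then $B^-s=-c^{-1}g^-$. By Lemma \ref{lem:edge}, $B$ is the
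update of $B^-$ if, on each edge,
\begin{align}
 \label{eqn:pre}
 \frac{c}{-s_ig_i^-}+\frac{c}{-s_jg_j^-}
 =\Big(\frac{e_i}{s_i}-\frac{e_j}{s_j}\Big)^\top B^{-1}
 \Big(\frac{e_i}{s_i}-\frac{e_j}{s_j}\Big).
\end{align}

On one path, take parameters $\vartheta$ near zero and $T$ with $|T|$ large.
Put
\begin{align*}
 \zeta=(1,\vartheta)^\top,\qquad\hat\sigma=\Lambda(\zeta+\gamma/T),\qquad
 (s_2,s_3)^\top=T\hat\sigma,
\end{align*}
so that $(g_2^-,g_3^-)^\top=-T\zeta$. On the middle edge, \eqref{eqn:pre}
becomes
\begin{align*}
 c=\frac{(\hat\sigma^\perp)^\top\Lambda\hat\sigma^\perp}
 {\hat\sigma_2\hat\sigma_3(\hat\sigma_2+\vartheta\hat\sigma_3)}\,\vartheta.
\end{align*}
The right side is smooth in $(\vartheta,1/T)$ near the origin. Its
$\vartheta$-derivative there is nonzero and has the sign of $\Lambda_{23}$. Fix
a small $c>0$. By the implicit function theorem, there is a small solution
$\vartheta$ which is continuous in $1/T$ near zero and satisfies
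$\vartheta\Lambda_{23}>0$. Then $s_2g_2^-<0$ and $s_3g_3^-<0$, and $|s_2|$ and
$|s_3|$ are comparable to $|T|$. For $c$ small enough,
$\gamma^\top\Lambda\zeta$ also stays away from zero.

On an outer edge, \eqref{eqn:pre} reads
\begin{align*}
 \frac{c}{s_i(s_i/h_i-g_i)}-\frac{h_i}{s_i^2}
 =\frac{\Lambda_{i'i'}}{s_{i'}^2}+\frac{c}{s_{i'}g_{i'}^-}\qquad(i=1,4).
\end{align*}
The right side is continuous in $T$ and is $O(T^{-2})$. The left side has a
simple zero at $s_i=h_ig_i/(1-c)$, where $-s_ig_i^-=s_i(s_i/h_i-g_i)>0$. Hence,
for large $|T|$, there is a bounded solution $s_i$ which is continuous in $T$
and has $s_ig_i^-<0$.

The path contributes $T\gamma^\top\Lambda\zeta+O(1)$ to $g^\top s$. This
contribution takes all sufficiently large values of either sign. We can
therefore choose the parameters $T$ of the two paths, both arbitrarily large in
absolute value, so that $g^\top s=0$.

\medskip\noindent\emph{Step 3: the objective function.}
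Let $\psi$ be a smooth convex function on $\Real$ such that $\psi(t)=t^2/8$ on
$[-4,4]$ and $\psi''$ has compact support. Let $\rho:\Real\to[0,1]$ be smooth,
zero on $(-\infty,1]$ and one on $[2,\infty)$. For $\eta\in\Real^2$ put
\begin{align*}
 W(\eta)=\tfrac12\eta^\top
 \big[A+\rho(\delta\log\|\eta\|)(\Lambda^{-1}-A)\big]\eta,\qquad
 A=\begin{pmatrix}3/4&-1\\-1&7/4\end{pmatrix}\in\PD(2),
\end{align*}
with $W(0)=0$. The Hessian of $W$ differs by $O(\delta)$ from a convex
combination of $A$ and $\Lambda^{-1}$. We fix $\delta>0$ so small that $W$ is
uniformly convex.

In \eqref{eqn:normalized}, replace $\frac12\xi_2^2-\xi_2\xi_3+\xi_3^2$ by
$\psi(\xi_2)+\psi(\xi_3)+W(\xi_2,\xi_3)$. This changes nothing near the points
$x_k$, $k\geq k_0$. The Hessian of
$\frac12\xi_i^2+\psi(\xi_{i'})+\Phi_i(\xi_i,\xi_{i'})$ is at least
$\mathrm{diag}(1/2,0)$ everywhere. Thus the new function $\tilde f$ is
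admissible, and it does not depend on $T$.

Far from the origin we have $\nabla W(\eta)=\Lambda^{-1}\eta$. Moreover $\psi'$,
$\nabla\Phi_i$, $s_1$ and $s_4$ are bounded. Hence
$\Delta=g^--\nabla\tilde f(x-s)$ stays bounded as $|T|\to\infty$. For each
outer edge, let $P$ be the projection onto its two variables, and add to
$\tilde f$ the function
\begin{align*}
 \chi\big(2\eta/|s_{i'}|\big)\,(P\Delta)^\top\eta,\qquad\eta=P(\xi-x+s).
\end{align*}
Its Hessian is $O(1/|T|)$. For large $|T|$ it vanishes near all $x_k$ with
$k\geq k_0$. The resulting function $f$ is admissible and $C^\infty$, and
$\nabla f(x-s)=g^-$.

Since $g^\top s=0$, the exact line search from $x-s$ with the matrix $B^-$
arrives at $x$, and the update produces $B$. From there on the method follows
the run which converges to a non-stationary point. Finally, a diagonal change
of variables preserves the sparsity pattern, the KL-divergence and the exact
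line search. We choose it so that $B^-$ becomes $I$. \qed

\end{document}
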